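# What Waiting Is Worth: Influence Maximization with Partial Feedback in Submodular Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeding a social network all at once takes no time, while waiting for each cascade to end can improve the spread by an unbounded factor. Partial feedback lies between these extremes, and we ask how much a given amount of waiting can buy. In every submodular threshold model, a policy that places its last seed within $T$ diffusion steps obtains at most $(T+1)e^{\sqrt{2T}}$ times the non-adaptive optimum. Conversely, a factor $2^{\sqrt T}/(200T)$ is attained in the linear threshold model with non-uniform costs, and in the triggering model with uniform costs. The worst-case value of waiting is therefore $\exp(\Theta(\sqrt T))$. It follows that non-adaptive greedy seeding is an $\exp(-O(\sqrt T))$-approximation to the best such policy. For every sufficiently large fixed $T$, no polynomial-time policy improves this guarantee beyond the constant in the exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds and the hardness result do not apply to the independent cascade model.

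## 1. Introduction

Influence maximization was posed by Domingos and Richardson (2001) and cast as a discrete optimization problem by Kempe et al. (2003). The independent cascade (IC), linear threshold (LT) and triggering models studied there are all submodular threshold models. Throughout this class the expected cascade is submodular (Mossel and Roch 2010), so a greedy algorithm finds a nearly optimal fixed seed set.

Feedback changes the picture. A *zero-feedback* policy fixes its seeds in advance, whereas a *full-feedback* policy sees each cascade finish before it continues. The second can beat the first by an unbounded factor (Chen et al. 2020), but it may take too long to be useful. Yuan and Tang (2017) introduced *partial feedback*, in which seeds may be placed while earlier cascades are still spreading, in order to trade delay against performance. Their guarantees for IC depend on a control parameter and do not say how many time slots the policy waits. The basic quantitative question remains: *how much can a campaign gain by waiting $T$ slots?*

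We answer this question for the class of submodular threshold models. Let $\Gamma(T)$ be the supremum, over all networks, costs and budgets, of the ratio between the best policy that finishes seeding by slot $T$ and the best fixed seed set. We prove
$$\frac{2^{\sqrt T}}{200\,T}\;\le\;\Gamma(T)\;\le\;(T+1)\,e^{\sqrt{2T}}\qquad(T\ge 2).$$
The lower bound holds for LT with non-uniform costs and for triggering models with uniform costs. If only $r+1$ batches of seeds are allowed, for a fixed $r\ge1$, the ratio is $\Theta((T/\log T)^r)$. We also show that, for each large fixed $T$, the $T$-slot optimum in triggering models is NP-hard to approximate within $\exp(\Omega(\sqrt T))$, even with uniform costs.

The square root has a short explanation. A node that has resisted its active neighbors may be more likely to yield to the next one. Multiplying the value of a seed by $G$ in this way requires about $\ln G$ units of observed resistance along its paths of influence. We show that a running cascade produces resistance, per slot, at a rate no greater than its own expected final size. Thus $\ln G$ grows at rate about $1/\ln G$ at best.

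### 1.1. Related Work

Earlier results on adaptive seeding fall into two groups.

The first group concerns IC. Golovin and Krause (2011) obtained a $(1-1/e)$-approximation under full feedback. For partial feedback, Yuan and Tang (2017) analyzed two greedy waiting rules, and Tong and Wang (2019) bounded greedy in terms of an instance-dependent regret ratio. Peng and Chen (2019) bounded the adaptivity gap by 4 under myopic feedback. Under full feedback, de Azevedo and Hennebelle (2026) proved an upper bound of $O(\log n/\log\log n)$ and a lower bound of $(3+\sqrt5)/2$. Esfandiari et al. (2021) studied the number of batches needed for adaptive submodular objectives, with every batch observed in full.

The second group concerns more general diffusion, where an observation can increase the value of a seed. The closest work is that of Chen et al. (2020), who showed that the full-feedback adaptivity gap of the triggering model is unbounded. Our constructions use two devices from their work: linear threshold trees, and selector nodes that feed many copies of a network. Our upper bound uses a variant of the antisense coupling of Mossel and Roch (2010). We know of no earlier bound for these models in terms of the delay alone.

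## 2. Network Model and Diffusion Process

### 2.1. Submodular Threshold Model

Let $V$ be a finite set of nodes. Each node $w$ has a cost $c_w>0$ and a monotone submodular *activation function* $f_w:2^V\to[0,1]$ with $f_w(\emptyset)=0$. It also has a threshold $\theta_w$, drawn independently and uniformly from $(0,1]$. The cascade $\mathrm{cl}(S)$ of a seed set $S$ is the smallest set $C\supseteq S$ such that $\theta_w>f_w(C)$ for all $w\notin C$. Write $I(S)=\mathbb E|\mathrm{cl}(S)|$.

**Theorem 1 (Mossel and Roch 2010).** *In every submodular threshold model, $I$ is monotone and submodular.*

In a *triggering model*, each node independently draws a set of live incoming edges, and it activates once the tail of a live edge is active. This is the special case in which $f_w(X)$ is the probability that $w$ has a live edge from $X$. IC draws all edges independently. An *LT node* has at most one live incoming edge, chosen with probabilities given by the edge weights, so $f_w$ is additive. An *OR node* has all its incoming edges live.

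### 2.2. The Feedback Model

Time is divided into slots $s=0,1,\dots$, with one step of propagation per slot. Let $A_s$ be the active set at the start of slot $s$, with $A_0=\emptyset$. After observing $A_s$ we select seeds $S_s\subseteq V\setminus A_s$, and
$$D_s=A_s\cup S_s,\qquad A_{s+1}=D_s\cup\{w:\theta_w\le f_w(D_s)\}.$$
Put $D_{-1}=\emptyset$. The *history* is $H_s=(A_0,S_0,\dots,A_s,S_s)$.

A history confines each threshold to an interval. Hence, given $H_s$, the thresholds outside $A_s$ are independent, and $\theta_w$ is uniform on $(f_w(D_{s-1}),1]$. In particular, each $w\notin D_s$ joins $A_{s+1}$ independently with probability
$$p_w(s)=\frac{f_w(D_s)-f_w(D_{s-1})}{1-f_w(D_{s-1})}.\tag{1}$$

In a triggering model, the live-edge description also gives (1), so we may use either description. Observing the edges that have been tried, as Yuan and Tang (2017) allow, adds no power. Tried edges into inactive nodes are known to be blocked, and edges into active nodes are conditionally independent of the future.

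## 3. Problem Formulation

**Definition 1 (Policy and Delay).** A policy $\pi$ chooses $S_s$ as a function of $H_{s-1}$ and $A_s$. It has *delay at most $T$* if $S_s=\emptyset$ for all $s>T$. A nonempty $S_s$ is called a *batch*.

The diffusion runs to completion after the last batch. Let
$$C_s=\mathrm{cl}(S_0\cup\dots\cup S_s)=\mathrm{cl}(A_{s+1}),\qquad C_{-1}=\emptyset .$$
The problem with delay $T$ is the following.

> **Maximize** $\mathbb E|C_T|$ over policies with delay at most $T$,
>
> **subject to** $\sum_s\sum_{v\in S_s}c_v\le B$ in every realization.

Denote its value by $\mathrm{OPT}_T$. Thus $\mathrm{OPT}_0$ is the zero-feedback optimum, and $\mathrm{OPT}_\infty=\sup_T\mathrm{OPT}_T$ is the full-feedback optimum. Costs are *uniform* if they all equal 1. Randomized policies are mixtures of deterministic ones, so our upper bounds need only treat deterministic policies.

**Definition 2 (Value of Waiting).** $\Gamma(T)$ is the supremum of $\mathrm{OPT}_T/\mathrm{OPT}_0$ over all instances with $\mathrm{OPT}_0>0$. $\Gamma_r(T)$ is the same supremum when the policy may use at most $r+1$ batches, at adaptively chosen slots.

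In IC, the nodes of $C_s\setminus C_{s-1}$ are reached from $S_s$ along edges that still have their prior distribution given $H_s$. Hence $\mathrm{OPT}_T\le(T+1)\mathrm{OPT}_0$ in that model. In general this argument fails, because the denominator in (1) can make later seeds more effective.

## 4. An Upper Bound on the Value of Waiting

### 4.1. Exposure Process

A general threshold model has no live edges. We therefore construct paths of influence by revealing the cascade one node at a time.

**Definition 3 (Exposure).** An exposure maintains a set $Y$ of *reached* nodes and a set $X\subseteq Y$ of *released* nodes. Given what has been revealed, the thresholds outside $Y$ are independent, with $\theta_w$ uniform on $(f_w(X),1]$. Each step is chosen from the revealed information and is of one of two kinds.

1. Add a node to $Y$ as a *root*.
2. Release some $x\in Y\setminus X$. Every $w\notin Y$ with $\theta_w\in(f_w(X),f_w(X\cup\{x\})]$ joins $Y$ with *parent* $x$, and $\theta_w$ is revealed. Then $x$ joins $X$.

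Both steps preserve the stated property of the thresholds.

Fix a deterministic policy with delay at most $T$, and an order on $V$. The *canonical exposure* starts from $X=Y=\emptyset$ and has generations $s=0,\dots,T$. Generation $s$ adds $S_s\setminus Y$ as roots. It then repeatedly releases the first node of $Y\setminus X$, and it ends with $X=Y=C_s$.

We must check that $A_{s+1}$, and hence $S_{s+1}$, is known when generation $s$ ends. At that point a node $w\notin D_s$ is not a root. So either $\theta_w$ has been revealed, or $\theta_w>f_w(C_s)\ge f_w(D_s)$. In both cases we know whether $w\in A_{s+1}$.

**Definition 4 (Resistance).** For $v\in C_T$, let $J_v$ be the generation in which $v$ is reached. Let $\gamma_v$ consist of $v$ and its ancestors, with the root omitted. With $\lambda_w(s)=-\ln(1-p_w(s))$, the *resistance* of $v$ is
$$\Lambda_v=-\sum_{w\in\gamma_v}\ln\bigl(1-f_w(D_{J_v-1})\bigr)=\sum_{s<J_v}\ \sum_{w\in\gamma_v}\lambda_w(s).$$

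The second equality follows by telescoping (1). All terms are finite, because $\gamma_v$ is disjoint from $C_{J_v-1}$.

### 4.2. Performance Analysis

The main theorem rests on three lemmas. The first compares descendants in an exposure with an ordinary cascade.

**Lemma 1.** *Run an exposure from $(X_0,Y_0)$ and fix $U\subseteq V$. Declare each $w\notin Y_0$ open with probability $\xi_w$, independently of everything else. Call a reached node red if it lies in $U$, or if it is open and has a red parent. Define*
$$g_w(R)=\xi_w\,\frac{f_w(X_0\cup R)-f_w(X_0)}{1-f_w(X_0)}\quad(w\notin Y_0),\qquad g_w=0\quad(w\in Y_0).$$
*Then the expected number of red nodes is at most $I_g(U)$, the expected cascade of $U$ under the activation functions $g_w$.*

*Proof:* When $x$ is released, it offers each unreached $w$ the length
$$\delta=\frac{f_w(X\cup\{x\})-f_w(X)}{1-f_w(X_0)}.$$
If $\mu$ is the total length offered to $w$ earlier, then $w$ joins with conditional probability $\delta/(1-\mu)$, independently of the other nodes.

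We generate the same colored process from new independent variables $\eta_w$, uniform on $(0,1]$. Each unreached $w$ keeps an unused interval, initially $(0,1]$.

- If the released node is red, cut length $\xi_w\delta$ from the bottom of this interval and length $(1-\xi_w)\delta$ from the top.
- Otherwise, cut length $\delta$ from the top.

Node $w$ joins when $\eta_w$ lies in a piece just cut. If its parent is red, it is open exactly when $\eta_w$ lies in the bottom piece. Its revealed threshold is drawn uniformly from $(f_w(X),f_w(X\cup\{x\})]$ using fresh randomness. Given the past, the variables $\eta_w$ of unreached nodes are independent and uniform on unused intervals of length $1-\mu$. The transition probabilities therefore agree with those of the original process.

Let $R$ be the set of red nodes released so far. Each of them was released when $X$ contained $X_0$ and all previously released red nodes. By submodularity, the total length cut from the bottom for $w$ is at most $g_w(R)$. A node that turns red through its parent thus has $\eta_w\le g_w(R)$. By induction, every red node lies in the cascade of $U$ under the functions $g$ and thresholds $\eta$. $\square$

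The next lemma says that a batch can exceed its prior value only by exploiting resistance.

**Lemma 2.** *For every $0\le s\le T$,*
$$\mathbb E\Bigl[\sum_{v:J_v=s}e^{-\Lambda_v}\Bigm|H_s\Bigr]\le I(S_s).$$

*Proof:* Given $H_s$, start an exposure from $X_0=D_{s-1}$ and $Y_0=A_s$. Release nodes until $X=Y=\mathrm{cl}(A_s)=C_{s-1}$, and then run generation $s$ by the canonical rule. For every threshold vector consistent with $H_s$, the nodes of $C_s\setminus C_{s-1}$ receive the same parents as in the canonical exposure.

Apply Lemma 1 with $U=S_s$ and $\xi_w=1-f_w(D_{s-1})$. A node $v$ of generation $s$ is red whenever all of $\gamma_v$ is open, which has conditional probability $e^{-\Lambda_v}$. Submodularity gives $g_w\le f_w$, so $I_g(S_s)\le I(S_s)$. $\square$

The third lemma limits the resistance that one slot can produce.

**Lemma 3.** *For every $0\le s<T$,*
$$\mathbb E\Bigl[\sum_{v\in C_T\setminus C_s}\ \sum_{w\in\gamma_v}\lambda_w(s)\Bigm|H_s\Bigr]\le\mathbb E\bigl[\,|C_s|\bigm|H_s\bigr].$$

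*Proof:* For $z\in C_T\setminus C_s$, let $n_z$ be the number of descendants of $z$ in the canonical exposure, including $z$. Put $n_z=0$ for all other $z$. The double sum is at most $\sum_{z\notin A_{s+1}}\lambda_z(s)\,n_z$.

Condition on the information $\mathcal G$ revealed by the end of generation $s$. For $z\notin C_s$, apply Lemma 1 with $X_0=Y_0=C_s$, $U=\{z\}$ and all $\xi_w=1$. The functions $g_w$ then describe the conditional model outside $C_s$, so
$$\mathbb E[n_z\mid\mathcal G]\le\mathbb E\bigl[\,|\mathrm{cl}(C_s\cup\{z\})|-|C_s|\bigm|\mathcal G\bigr].\tag{2}$$
This also holds, trivially, for $z\in C_s$.

Now condition only on $H_s$, and write $p_z=p_z(s)$. The set $K=A_{s+1}\setminus D_s$ contains each $z\notin D_s$ independently with probability $p_z$. Consider the model on $V\setminus D_s$ with activation functions
$$R\mapsto\frac{f_w(D_s\cup R)-f_w(D_s)}{1-f_w(D_s)}.$$
If $f_w(D_s)=1$, then $w$ always lies in $K$, and we give it the zero function. Let $F(L)$ be $|D_s|$ plus the expected cascade of $L$ in this model. By Theorem 1, $F$ is monotone and submodular.

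Given $H_s$ and $K$, the expectations of $|C_s|$ and $|\mathrm{cl}(C_s\cup\{z\})|$ are $F(K)$ and $F(K\cup\{z\})$. Recall that $\mathcal G$ determines $H_s$ and $K$, and note that $\lambda_z(s)\le p_z/(1-p_z)$. By (2), the left side of the lemma is at most
$$\begin{aligned}
\sum_{z:\,p_z<1}\frac{p_z}{1-p_z}\,\mathbb E\bigl[\mathbf 1_{z\notin K}\,(F(K\cup\{z\})-F(K))\bigr]
&\le\mathbb E\sum_{z\in K}\bigl(F(K)-F(K\setminus\{z\})\bigr)\\
&\le\mathbb E\,F(K).
\end{aligned}$$
The first step uses the independence of the events $z\in K$. The second uses submodularity and $F(\emptyset)\ge0$. Finally, $\mathbb E F(K)=\mathbb E[\,|C_s|\mid H_s]$. $\square$

We can now combine the two estimates.

**Theorem 2.** *In every submodular threshold model, for all costs, budgets and $T\ge0$,*
$$\mathrm{OPT}_T\le(T+1)\,e^{\sqrt{2T}}\,\mathrm{OPT}_0 .$$

*Proof:* We may assume that some node is affordable. Put
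$$q=(T+1)\mathrm{OPT}_0,\qquad P_j=\mathbb E|C_j|,\qquad Q_j=\sum_{s<j}P_s.$$
Each batch is a feasible seed set, so Lemma 2 gives $\mathbb E\sum_{v\in C_j}e^{-\Lambda_v}\le q$. Lemma 3, summed over $s<j$, gives $\mathbb E\sum_{v\in C_j}\Lambda_v\le Q_j$. When $P_j>0$, Jensen's inequality yields $P_je^{-Q_j/P_j}\le q$, that is,
$$P_j\ln(P_j/q)\le Q_j.\tag{3}$$

Define $u_j\ge0$ by $u_je^{u_j}=Q_j/q$. The sequence $u_j$ is nondecreasing and $u_0=0$. Since $x\ln x$ is increasing for $x\ge1$, inequality (3) implies $P_j\le qe^{u_j}$. Consequently
$$e^{u_j}\ge\frac{Q_{j+1}-Q_j}{q}=\int_{u_j}^{u_{j+1}}(1+u)e^u\,du\ge e^{u_j}\,\frac{u_{j+1}^2-u_j^2}{2}.$$
Hence $u_T^2\le2T$, and $P_T\le qe^{\sqrt{2T}}$. $\square$

The same lemmas handle policies with few batches.

**Theorem 3.** *For $r\ge1$ and $T\ge2$, we have $\Gamma_r(T)\le(r+1)(2T/\ln T)^r$.*

*Proof:* Put $q=(r+1)\mathrm{OPT}_0$. Let $C^{(i)}$ be the cascade of the first $i+1$ batches, or of all batches if there are fewer. Let $x_i=\mathbb E|C^{(i)}|/q$. Nothing is observed before the first batch, so $x_0\le1$.

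Let $i\ge1$. If some $v\in C^{(i)}$ has $J_v>s$, then at most $i$ batches were placed by slot $s$. The latter event is determined by $H_s$, and on it $C_s\subseteq C^{(i-1)}$. Lemma 3 therefore gives $\mathbb E\sum_{v\in C^{(i)}}\Lambda_v\le Tqx_{i-1}$. As in (3), we get $x_i\ln x_i\le Tx_{i-1}$.

Thus either $x_i<\sqrt T\le 2T/\ln T$, or $x_i\le(2T/\ln T)\,x_{i-1}$. The claim follows by induction. $\square$

**Corollary 1.** *A fixed seed set of value at least $\alpha\,\mathrm{OPT}_0$ has value at least $\alpha\,e^{-\sqrt{2T}}\,\mathrm{OPT}_T/(T+1)$, simultaneously for all $T$.*

Given oracles for the $f_w$, a constant $\alpha$ is achievable in randomized polynomial time by greedy algorithms with sampled estimates of $I$. See Kempe et al. (2003) for uniform costs and Leskovec et al. (2007) for non-uniform costs.

**Implications.** Theorem 2 also bounds the delay from below. A campaign that outperforms the best fixed seed set by a factor $G$ must allow at least $(\tfrac12-o(1))\ln^2G$ slots, as $G\to\infty$. The proof uses the budget only to know that each batch is feasible by itself. It therefore holds for every downward-closed constraint on the seed set.

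## 5. The Survivor Policy with Partial Feedback

We next show that the square root in the exponent is attained. We treat non-uniform costs first and then remove the costs.

### 5.1. Non-Uniform Cost

#### 5.1.1. Network and Policy Description

**Definition 5 (Stage).** A stage has a set $O$ of *inputs* and parameters $b\ge2$, $h\ge1$ and $y\in(0,1)$. It consists of one or more disjoint complete $b$-ary trees of LT nodes, with levels $1,\dots,h$. The nodes of level $h$ are its *outputs*.

- A node above level 1 has an incoming edge of weight $1/b$ from each child.
- A node of level 1 has an incoming edge of weight $y/|O|$ from each input, and one of weight $1-y$ from a private node, called its *port*.

Following live edges backward from a tree node leads to an input or to a port. In the first case we call the node *fed*. Each tree node is fed with probability $y$. A port is a *survivor* if none of the $h$ tree nodes above it is fed. Put $\rho=1-y+y/b$.

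**Lemma 4.** *Each port is a survivor with probability at most $\rho^h$. Suppose that all inputs lie in $D_s$, no tree node is seeded, and no port is active before slot $s+h$. Then the survivors can be identified from $A_{s+h}$. If they all lie in $D_{s'}$ for some $s'\ge s+h$, then all outputs lie in $A_{s'+h}$.*

*Proof:* The level-1 node above a port is unfed with probability $1-y\le\rho$. Suppose that the first few nodes above the port are unfed. The next node picks the last of them with probability $1/b$, and otherwise picks a sibling whose subtree is independent. It is therefore unfed with probability $1/b+(1-1/b)(1-y)=\rho$.

At slot $s+h$ the active tree nodes are exactly the fed ones, which identifies the survivors. If an output is unfed, its backward path consists of unfed nodes and ends at a survivor. Activating that survivor activates the output within $h$ slots. $\square$

We now chain $r$ stages with common parameters $b,y$ and heights $h_1,\dots,h_r$. Stage $j$ has one input $o_{j-1}$ and one tree, whose output is $o_j$. The source $o_0$ and the ports have no incoming edges. Let $N$ be the number of nodes so far, and set
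$$\kappa=y^r+\sum_{j=1}^r y^{r-j}\rho^{h_j},\qquad W=\lceil N^2/\kappa\rceil,\qquad \tau=2\sum_{j<r}h_j+h_r .$$
Attach $W$ *followers* to $o_r$ by edges of weight 1. Price each node at its expected cascade, $c_v=I(\{v\})$, and let $B=4\kappa W$.

The *survivor policy* proceeds as follows.

1. Seed $o_0$ at slot 0.
2. For $j=1,\dots,r$, seed the survivors of stage $j$ at slot $2\sum_{i<j}h_i+h_j$.
3. Stop permanently if the next batch would exceed the budget.

#### 5.1.2. Performance Analysis

**Lemma 5.** *The survivor policy has delay at most $\tau$, uses at most $r+1$ batches, and has expected cascade at least $W/2\ge\mathrm{OPT}_0/(8\kappa)$.*

*Proof:* Since $I$ is subadditive, $\mathrm{OPT}_0\le B=4\kappa W$.

First ignore the budget. By Lemma 4 the policy then activates $o_r$ with certainty. The source alone activates $o_r$ with probability $y^r$. For the ports of stage $j$, the corresponding probabilities sum to $(1-y)y^{r-j}$. The cost of each such node is at most $N$ plus $W$ times its probability. By Lemma 4, the expected total cost is at most $\kappa W+N^2\le B/2$.

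By Markov's inequality, the budget suffices with probability at least $1/2$. In that case all $W$ followers are activated. $\square$

### 5.2. Uniform Cost

**Lemma 6.** *For the same parameters, there is a uniform-cost triggering instance and a policy with delay at most $\tau+r$, at most $r+1$ batches, and expected cascade at least $\mathrm{OPT}_0/(16(r+1)\kappa)$.*

*Proof:* Take $m$ disjoint copies of the network, where $mB\ge N+W$. For every set $U$ of ports and sources whose original costs sum to at most $mB$, add a *bundle* node with edges to all of $U$. Ports and sources become OR nodes. Give every node cost 1, and let the budget be $r+1$.

By subadditivity, a bundle has expected cascade at most $1+mB$. Any other node has expected cascade at most $N+W$. Hence $\mathrm{OPT}_0\le2(r+1)mB$.

Run the survivor policy in all copies simultaneously, seeding one bundle for each combined batch. Each bundle postpones the rest of the schedule by one slot, so the delay is at most $\tau+r$. The expected cascade is at least $mW/2$, and $B=4\kappa W$ gives the claim. $\square$

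**Theorem 4.** *For $T\ge2$, we have $\Gamma(T)\ge2^{\sqrt T}/(200T)$. For fixed $r\ge1$ and $T\to\infty$, we have $\Gamma_r(T)=\Omega((T/\log T)^r)$. Both bounds hold for LT with non-uniform costs, and for triggering models with uniform costs.*

*Proof:* For the first bound, take the largest $r$ with $r^2+r\le T$, so that $r>\sqrt T-3/2$. Let $y=1/2$, $b=r+1$ and $h_j=j$. Then $\tau=r^2$ and $\rho^j=2^{-j}(1+1/b)^j\le e\,2^{-j}$, which gives $\kappa\le4r2^{-r}$. Lemmas 5 and 6 both yield a ratio of at least
$$\frac{2^r}{64\,r(r+1)}\ge\frac{2^{\sqrt T}}{200\,T}.$$

For the second bound, let $b=2$, $h_j=h=\lfloor(T-r)/(2r)\rfloor$ and $y=2r\ln T/h$. For large $T$ we have $1/T\le y<1$ and $\rho^h=(1-y/2)^h\le T^{-r}\le y^r$. Hence $\kappa\le(r+1)y^r$ and $\tau+r\le T$, and Lemmas 5 and 6 apply again. $\square$

Combining Theorems 2, 3 and 4 gives the tradeoff.

**Corollary 2.** *As $T\to\infty$, we have $\ln\Gamma(T)=\Theta(\sqrt T)$, and $\Gamma_r(T)=\Theta((T/\log T)^r)$ for each fixed $r\ge1$.*

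With non-uniform costs, the network can have size polynomial in the gain. Taking $b=2$, $y=1/2$ and $h_j=3j$ gives $\kappa\le(r+1)2^{-r}$, delay $3r^2$ and $n=2^{\Theta(r)}$ nodes. So $O(\log^2n)$ slots suffice for a gain of $n^{\Omega(1)}$ on some LT networks. By Theorem 2, such a gain requires $\Omega(\log^2n)$ slots on every network.

## 6. Hardness of Approximation

The guarantee of Corollary 1 is achieved without any feedback. We now show that, in the worst case, an efficient policy can at most improve the constant in its exponent.

### 6.1. Description of the Reduction

Feige (1998) proved that, for every $\epsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which no $k$ sets cover more than a $1-1/e+\epsilon$ fraction. We use the fraction $2/3$, and call the two cases YES and NO. We may assume that every element lies in some set.

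Fix a large constant $r$. We may assume $k\ge8r$, since smaller instances can be solved by enumeration. Set
$$y=\tfrac{63}{64},\quad h=r,\quad b=1024^r,\quad M=b^r,\quad L=2rM\,32^{-r},\quad g=18r\,4^r,\quad d=\lfloor k/(8r)\rfloor .$$

Create a node for each set, and an OR node for each element with edges from the sets containing it. A *copy* consists of $r$ chained stages, each with $b$ trees and hence $M$ ports. The inputs of stage 1 are the element nodes, which are shared and belong to no copy. The inputs of each later stage are the outputs of the previous one. A final LT node $t$ has an edge of weight $1/b$ from each output of stage $r$, and it has $W$ followers.

Create $m=gd$ copies, divided into $d$ groups of size $g$. For each set of at most $gL$ ports within one group, add a bundle node with edges to those ports. Ports are OR nodes. All costs are 1, and the budget is $B=k+rd$. Note that
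$$B\le 9k/8\le18rd.\tag{4}$$
Finally let $W=4^rN$, where $N$ is now the total number of nodes other than followers. For fixed $r$, the construction takes polynomial time.

### 6.2. Analysis

**Lemma 7.** *In the YES case, $\mathrm{OPT}_{2r^2}\ge mW/2$.*

*Proof:* Seed a cover at slot 0, so that all elements are active at slot 1. Then activate the survivors stage by stage, using one bundle per group and stage. Abandon a copy once its total number of survivors exceeds $L$. This ensures that the required bundles exist.

By Lemma 4, the first bundles can be placed at slot $1+r$ and the later ones at intervals of $2r+1$ slots. The delay is therefore $2r^2$. Since $\rho\le1/32$, a copy has at most $rM32^{-r}=L/2$ survivors in expectation. It is completed, and its followers are activated, with probability at least $1/2$. $\square$

Put $a_j=\frac34\left(\frac{127}{128}\right)^j$.

**Lemma 8.** *In the NO case, $\mathrm{OPT}_\infty\le3a_rmW$ for all sufficiently large $r$.*

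*Proof:* Fix a deterministic policy. Replacing each seeded element by a set that contains it shows that the active elements are always covered by at most $9k/8$ sets. By averaging, some $k$ of these sets cover at least $8/9$ of their union. So the active fraction of elements never exceeds $\frac98\cdot\frac23=a_0$.

*Stopping a copy.* Fix a copy. Let $\zeta$ be the first slot $s$ at which one of the following happens, with $\zeta=\infty$ if there is none.

- $S_s$ contains a node of the copy.
- For some $j$, more than an $a_j$ fraction of the outputs of stage $j$ lie in $A_s$. We then say that stage $j$ *overflows*.

Let $A=A_\zeta$, interpreted as the final active set if $\zeta=\infty$. Let $\nu$ be the expected number of ports of the copy that belong to a seeded bundle.

Fix a stage $j$, and put $\alpha=ya_{j-1}\le3/4$ and $\beta=b^{-1/2}=32^{-r}$. Call a tree node $w$ of this stage *exceptional* if $w\in A$ and $\theta_w>\alpha$. Let $e_\ell$ be the expected fraction of exceptional nodes at level $\ell$.

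*Level 1.* Before slot $\zeta$, the inputs contribute at most $\alpha$ to the activation function of a level-1 node. Such a node can be exceptional only if a bundle activated its port. Hence $e_1\le\nu/M$.

*Higher levels.* Let $w$ be at level $\ell\ge2$, and let $\phi$ be the fraction of its children in $A$. Rerun the policy with $\theta_w$ replaced by 1. Let $Z$ be the largest value of $f_w(D_s)$ before the stopping slot of that run, or 0 if there is no earlier slot. Then $Z$ is independent of $\theta_w$.

The two runs agree until $f_w(D_s)$ first reaches $\theta_w$. It follows that $w\in A$ exactly when $\theta_w\le Z$, and that $\phi\ge\min(Z,\theta_w)$. With $x=(Z-\alpha)_+\le1-\alpha$, we obtain
$$\Pr[w\text{ is exceptional}\mid Z]=x,\qquad \mathbb E[(\phi-\alpha)_+\mid Z]\ge x(1-\alpha)-\frac{x^2}{2}\ge\frac x8 .$$

Now $\phi$ is at most the fraction of children with threshold at most $\alpha$, plus the fraction of exceptional children. The former has mean $\alpha$ and standard deviation at most $\beta$. Averaging over $w$ gives $e_\ell\le8(e_{\ell-1}+\beta)$, and therefore
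$$e_r+\beta\le8^r(\nu/M+\beta).$$

*Overflow.* The same decomposition applies to the $b$ outputs of the stage. Since $a_j-\alpha=a_{j-1}/128\ge a_r/128$, Markov's inequality gives
$$\Pr[\text{stage }j\text{ overflows at }\zeta]\le\frac{128\cdot8^r(\nu/M+\beta)}{a_r}.$$

*Averaging over copies.* By (4), the average of $\nu$ over the copies is at most $BgL/m\le36r^2M\,32^{-r}$. At most a $B/m\le4^{-r}$ fraction of the copies ever contain a seed. If $\zeta=\infty$, the followers of the copy can be activated only when $\theta_t\le a_r$. The expected fraction of active followers is therefore at most
$$a_r+4^{-r}+\frac{128\,r(36r^2+1)\,4^{-r}}{a_r},$$
which is at most $2a_r$ for large $r$. The other nodes contribute at most $N=4^{-r}W\le a_rmW$. $\square$

**Theorem 5.** *There are constants $c>0$ and $T_0$ such that the following holds for every fixed $T\ge T_0$. Given a uniform-cost triggering instance, made of LT nodes and OR nodes, and a number $R$, it is NP-hard to distinguish*
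$$\mathrm{OPT}_T\ge R\qquad\text{from}\qquad\mathrm{OPT}_\infty\le e^{-c\sqrt T}R .$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy guarantees an expected cascade of $2e^{-c\sqrt T}\mathrm{OPT}_T$ on these instances, even if its own delay is unrestricted.*

*Proof:* Take $r=\lfloor\sqrt{T/2}\rfloor$ and $R=mW/2$. Lemmas 7 and 8 give a gap of $6a_r$, which is at most $e^{-\sqrt T/200}$ for large $T$. So we may take $c=1/200$.

A policy with the stated guarantee has value at least $2e^{-c\sqrt T}R$ in the YES case, and at most half of that in the NO case. The network has at most $4R$ nodes. A number of simulations depending only on $T$ therefore distinguishes the two cases with probability at least $2/3$. $\square$

## 7. Conclusion

For submodular threshold models, $T$ slots of partial feedback are worth a factor $\exp(\Theta(\sqrt T))$ in the worst case. For large fixed $T$, the best polynomial-time approximation ratio to the $T$-slot optimum is $\exp(-\Theta(\sqrt T))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Two questions remain open. Our bounds place the leading constant of $\ln\Gamma(T)/\sqrt T$ between $\ln2$ and $\sqrt2$, but do not determine it. They also do not determine the value of waiting for LT with uniform costs, where only our upper bounds apply.
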